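\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\HB}{\langle\cH,\cB\rangle}
\newcommand{\CHB}{\mathcal{C}_{\HB}}
\newcommand{\dn}{{\downarrow}}

\title{A Short Proof of Woltran's Characterization of\\
$\HB$-Equivalence over a Finite Universe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two logic programs are $\HB$-equivalent if they have the same answer sets
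whenever both are extended by the same rules, with head atoms taken from
$\cH$ and body atoms from $\cB$. Strong and uniform equivalence are instances
of this notion. For propositional disjunctive programs over a finite universe
of atoms, Woltran showed that $\HB$-equivalence amounts to having the same
$\HB$-models. We give a short, self-contained proof of this theorem in its
original generality. The proof first determines what the added rules can
express: they can exclude exactly the downward closed sets of a preorder on
interpretations. If an interpretation can be made an answer set at all, there
is a least such set that must be excluded, and the $\HB$-models list its
maximal elements. The theorem follows by one chain of equivalences, without
containment problems, witnesses, or the case analysis that goes with them.
\end{abstract}

\section{Introduction}

Under the answer-set semantics, two programs with the same answer sets may
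behave differently once further rules are added. \citet{LPV01} therefore
called programs $P$ and $Q$ \emph{strongly equivalent} if $P\cup R$ and
$Q\cup R$ have the same answer sets for every context program $R$. Weaker
notions result from admitting fewer contexts. Sets of facts lead to
\emph{uniform equivalence} \citep{Sagiv88,EF03}, and contexts over a
prescribed alphabet lead to \emph{relativized} equivalence \citep{W04,EFW07}.

\citet{W08} brought these notions together by prescribing one alphabet $\cH$
for the heads of the context and another alphabet $\cB$ for its bodies. His
main theorem generalizes the characterizations of strong equivalence by
SE-models \citep{Turner03} and of uniform equivalence by UE-models
\citep{EF03}:
\begin{quote}
Two propositional disjunctive programs over a finite universe are
$\HB$-equivalent iff they have the same $\HB$-models.
\end{quote}
The original proof splits equivalence into two containment problems. It shows
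that a containment fails iff there is a \emph{witness}, a pair of
interpretations subject to conditions on both programs, and then converts
witnesses into $\HB$-models and back, case by case. Later, \citet{TW09}
restated the theorem for use in a complexity analysis, and \citet{Redl18}
carried the equivalence notion over to programs with external atoms.
\citet{Fink11} gave a different characterization, which also covers infinite
theories, based on countermodels in the logic of here-and-there.

In this paper, we prove the theorem by classifying the contexts before
comparing any programs. A single rule can exclude precisely the
interpretations that lie below a given one in Woltran's preorder, so contexts
correspond to downward closed sets. An interpretation $Y$ becomes an answer set
of $P\cup R$ when it is a model of $P$ and the context spares $Y$ but excludes
all smaller models of the reduct $P^Y$. If some downward closed set does this,
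then there is a least one. Two programs thus treat $Y$ alike in all contexts
iff their least sets agree or neither exists. The $\HB$-models are just a way
of writing these sets down.

Several ingredients come from earlier work. The preorder and the if-direction
of our Lemma~\ref{lem:contexts} are due to \citet[Lemma~2]{W08}. For the
converse we adapt the textbook construction of a conjunctive normal form, with
one clause for each countermodel. \citet{CF07} used that construction in the
logic of here-and-there, and \citet{ETW05} built contexts from prescribed sets
of interpretations to refute correspondences between programs. Working with a
closure condition in place of maximality is an idea of \citet{Fink11}, whose
approach is the closest to ours. Our contribution is the proof by least
excluded sets, which to our knowledge has not appeared before. It consists of
two short lemmas and the argument for Theorem~\ref{thm:main}, and it relies on
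no cited result.

\section{Background}

We fix a finite universe $\cU$ of atoms. Its subsets serve both as
\emph{interpretations} and as \emph{alphabets}. We abbreviate
$Y\cap\mathcal{A}$ by $Y|_{\mathcal{A}}$, and $\subset$ always means proper
inclusion.

A \emph{rule} $r$ has the form
\[
H(r)\la B^+(r),\naf B^-(r),
\]
where the disjunctive head $H(r)$, the positive body $B^+(r)$, and the
negative body $B^-(r)$ are subsets of $\cU$, not all empty. The rule is
\emph{positive} if $B^-(r)=\emptyset$. It is \emph{unary} if it is a
\emph{fact} $a\la$ or has the form $a\la b$, for atoms $a$ and $b$. A
\emph{program} is a finite set of rules; it is positive or unary if all its
rules are.

An interpretation $Y$ \emph{violates} $r$ if $B^+(r)\subseteq Y$ and $Y$ is
disjoint from $H(r)\cup B^-(r)$. If $Y$ violates no rule of $P$, it is a
\emph{model} of $P$, written $Y\models P$. The remaining interpretations are
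the \emph{countermodels} of $P$, and we denote their set by $N(P)$. The
\emph{reduct} of $P$ with respect to $Y$ is
\[
P^Y=\{H(r)\la B^+(r)\mid r\in P,\ B^-(r)\cap Y=\emptyset\}.
\]
(A reduct may contain the empty rule, which every interpretation violates.)
We call $Y$ an \emph{answer set} of $P$, written $Y\in\AS(P)$, if $Y$ is a
$\subseteq$-minimal model of $P^Y$ \citep{GL91}.

We collect the smaller models of the reduct in
\[
S_P(Y)=\{Z\subset Y\mid Z\models P^Y\}.
\]
Since $(P\cup R)^Y=P^Y\cup R^Y$, and since $Y\models P^Y$ iff $Y\models P$,
the definition of an answer set of $P\cup R$ reads
\begin{equation}\label{eq:as}
Y\in\AS(P\cup R)
\quad\text{iff}\quad
Y\models P,\ \ Y\notin N(R^Y),\ \text{ and }\ S_P(Y)\subseteq N(R^Y).
\end{equation}

\section{The General Framework}

From now on, $\cH,\cB\subseteq\cU$ are arbitrary alphabets. The three
definitions in this section are those of \citet{W08}.

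\begin{definition}
The class $\CHB$ of \emph{contexts} consists of the programs whose rules $r$
all satisfy $H(r)\subseteq\cH$ and $B^+(r)\cup B^-(r)\subseteq\cB$. Programs
$P$ and $Q$ are \emph{$\HB$-equivalent}, written $P\equiv_{\HB}Q$, if
$\AS(P\cup R)=\AS(Q\cup R)$ for all $R\in\CHB$.
\end{definition}

\begin{definition}
For interpretations $V$ and $Z$, let $V\preceq Z$ iff
$V|_\cH\subseteq Z|_\cH$ and $Z|_\cB\subseteq V|_\cB$.
\end{definition}

This relation is a preorder, and $V\preceq Z\preceq V$ holds iff
$V|_{\cH\cup\cB}=Z|_{\cH\cup\cB}$. As usual, a member $Z$ of a set $S$ of
interpretations is \emph{maximal} in $S$ if $Z\preceq Z'\in S$ implies
$Z'\preceq Z$. We put
\[
\mu(S)=\{Z|_{\cH\cup\cB}\mid Z\text{ is maximal in }S\}.
\]
Woltran writes $\preceq^\cB_\cH$ for $\preceq$, and he calls a pair $(Z,Y)$
with $Z\subset Y$ \emph{$\preceq^\cB_\cH$-maximal for $P$} exactly when $Z$ is
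maximal in $S_P(Y)$.

\begin{definition}\label{def:model}
An interpretation $Y$ is \emph{$\cH$-total} for $P$ if $Y\models P$ and no
$Z\in S_P(Y)$ satisfies $Z|_\cH=Y|_\cH$. A pair $(X,Y)$ is an
\emph{$\HB$-model} of $P$ if $Y$ is $\cH$-total for $P$ and either $X=Y$ or
$X\in\mu(S_P(Y))$. We write $\sigma_{\HB}(P)$ for the set of these pairs.
\end{definition}

\section{Characterizing $\HB$-Equivalence}

For a set $S$ of interpretations, let
\[
\dn S=\{V\subseteq\cU\mid V\preceq Z\text{ for some }Z\in S\},
\]
and call $S$ a \emph{down-set} if $\dn S=S$. Thus $\dn S$ is the least
down-set that includes $S$. We relate down-sets first to contexts and then to
$\HB$-models.

\subsection{Contexts as Down-Sets}

\begin{lemma}\label{lem:contexts}
Let $Y$ be an interpretation and $D$ a set of interpretations with
$Y\notin D$. Then $D$ is a down-set iff $D=N(R^Y)$ for some $R\in\CHB$.
\end{lemma}

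\begin{proof}
If-direction: Let $Z$ violate $r\in R^Y$, and let $V\preceq Z$. Then
$B^+(r)\subseteq Z|_\cB\subseteq V$ and
$H(r)\subseteq\cH\setminus Z\subseteq\cH\setminus V$, so $V$ violates $r$ too.

Only-if direction: For $Z\in D$, let $r_Z$ be the positive rule
\[
(\cH\setminus Z)\la Z|_\cB.
\]
An interpretation $V$ violates $r_Z$ iff $Z|_\cB\subseteq V$ and
$V|_\cH\subseteq Z$, that is, iff $V\preceq Z$. In particular $Y$ does not
violate it, so $r_Z$ is not the empty rule. Hence $R=\{r_Z\mid Z\in D\}$
belongs to $\CHB$, and $N(R^Y)=N(R)=\dn D=D$.
\end{proof}

\subsection{From Down-Sets to $\HB$-Models}

We need the standard fact that a finite down-set and its maximal elements
determine each other.

\begin{lemma}\label{lem:max}
For sets $S$ and $T$ of interpretations, $\dn S=\dn T$ iff $\mu(S)=\mu(T)$.
\end{lemma}

\begin{proof}
By finiteness, every member of $S$ lies below a maximal one. As $\preceq$
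ignores the atoms outside $\cH\cup\cB$, we get $\dn S=\dn\mu(S)$, and likewise
for $T$. This proves the if-direction.

Now let $\dn S=\dn T$, and let $Z$ be maximal in $S$. Then
$Z\preceq V\preceq Z'$ for some $V$ maximal in $T$ and some $Z'\in S$.
Maximality of $Z$ gives $Z'\preceq Z$, so
$Z|_{\cH\cup\cB}=V|_{\cH\cup\cB}\in\mu(T)$. Thus $\mu(S)\subseteq\mu(T)$, and
equality follows by symmetry.
\end{proof}

We can now prove the main result.

\begin{theorem}[{\citealp[Theorem~1]{W08}}]\label{thm:main}
Let $P$ and $Q$ be programs over the finite universe $\cU$, and let
$\cH,\cB\subseteq\cU$. Then $P\equiv_{\HB}Q$ iff
$\sigma_{\HB}(P)=\sigma_{\HB}(Q)$.
\end{theorem}

\begin{proof}
Fix an interpretation $Y$. Call a down-set $D$ a \emph{separator} for $P$ if
$Y\models P$, $Y\notin D$, and $S_P(Y)\subseteq D$, and similarly for $Q$. As
$Y$ is arbitrary, it suffices to show that the following are equivalent:
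\begin{itemize}
\item[(a)] for all $R\in\CHB$, we have $Y\in\AS(P\cup R)$ iff
$Y\in\AS(Q\cup R)$;
\item[(b)] $P$ and $Q$ have the same separators;
\item[(c)] either $Y$ is $\cH$-total for neither program, or it is $\cH$-total
for both and $\dn S_P(Y)=\dn S_Q(Y)$;
\item[(d)] $P$ and $Q$ have the same $\HB$-models with second component $Y$.
\end{itemize}

(a) iff (b): By Lemma~\ref{lem:contexts}, the down-sets that omit $Y$ are
exactly the sets $N(R^Y)$, with $R\in\CHB$, that omit $Y$. So every separator
has the form $N(R^Y)$, and by \eqref{eq:as}, $N(R^Y)$ is a separator for $P$
iff $Y\in\AS(P\cup R)$. The same holds for $Q$.

(b) iff (c): A down-set includes $S_P(Y)$ iff it includes $\dn S_P(Y)$. Hence
$P$ has a separator iff $Y\models P$ and $Y\notin\dn S_P(Y)$. This says that
$Y$ is $\cH$-total for $P$, because for $Z\subset Y$ we have $Y\preceq Z$ iff
$Z|_\cH=Y|_\cH$. In that case $\dn S_P(Y)$ is the least separator, and it
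determines the others: they are the larger down-sets that omit $Y$. The same
holds for $Q$.

(c) iff (d): If $Y$ is not $\cH$-total for $P$, then $P$ has no $\HB$-model
with second component $Y$. Otherwise these models are $(Y,Y)$ and the pairs
$(X,Y)$ with $X\in\mu(S_P(Y))$, where always $X\subset Y$. The same holds for
$Q$, and Lemma~\ref{lem:max} gives the claim.
\end{proof}

\begin{example}
We revisit the running example of \citet{W08}. Let $\cH=\cU=\{a,b\}$,
\[
P=\{a\vee b\la;\ a\la b\},
\quad\text{and}\quad
Q=\{a\la\naf b;\ b\la\naf a;\ a\la b\}.
\]
For both programs, the $\cH$-total interpretations are $\{a\}$ and
$Y=\{a,b\}$. We have $S_P(\{a\})=S_Q(\{a\})=\emptyset$, whereas
$S_P(Y)=\{\{a\}\}$ and $S_Q(Y)=\{\emptyset,\{a\}\}$. By condition~(c), the
programs are $\HB$-equivalent iff $\emptyset\preceq\{a\}$, that is, iff
$a\notin\cB$. If $a\in\cB$, the least separator for $P$ consists of the
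countermodels of $r_{\{a\}}$, which is the rule $b\la a$. Adding this rule
makes $Y$ an answer set of the first program but not of the second.
\hfill$\diamond$
\end{example}

\section{Special Cases}

The proof of Theorem~\ref{thm:main} is complete, and nothing below is needed
for it. We now connect it with the familiar classes of contexts.

\subsection{Unary Contexts}

The contexts in Lemma~\ref{lem:contexts} may be disjunctive and exponentially
large. The original proof shows along the way that unary contexts suffice
\citep[Corollary~1]{W08}. We recover this with a variant of the program used
there, whose pattern goes back to \citet{LPV01}.

\begin{proposition}\label{prop:unary}
If $R\in\CHB$ and $Y\in\AS(P\cup R)\setminus\AS(Q\cup R)$, then
$Y\in\AS(P\cup R')\setminus\AS(Q\cup R')$ for some unary $R'\in\CHB$.
\end{proposition}

\begin{proof}
By \eqref{eq:as} and Lemma~\ref{lem:contexts}, $Y\models P$, and $D=N(R^Y)$ is
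a down-set that omits $Y$ and includes $S_P(Y)$. If $Y\models Q$, then
\eqref{eq:as} provides some $X\in S_Q(Y)\setminus D$; otherwise put $X=Y$. Let
$R'$ consist of all unary rules, with head in $\cH$ and body in $\cB$, that
neither $X$ nor $Y$ violates. Then $Y\notin\AS(Q\cup R')$.

By \eqref{eq:as}, it remains to see that each $Z\in S_P(Y)$ violates a rule of
$R'$. Since $Z\in D$ and $X,Y\notin D$, we have $X\not\preceq Z$ and
$Y\not\preceq Z$. If there is an atom $a\in X|_\cH\setminus Z$, take the fact
$a\la$. Otherwise $X\not\preceq Z$ yields some $b\in Z|_\cB\setminus X$, while
$Y\not\preceq Z$ and $Z\subset Y$ yield some $a\in Y|_\cH\setminus Z$. Then
take $a\la b$.
\end{proof}

\subsection{Strong and Uniform Equivalence}

Let $\cH=\cU$, so that every model is $\cH$-total. For $\cB=\cU$, every
program is a context, $\preceq$ is equality, and $\mu(S)=S$. The $\HB$-models
of $P$ are then its SE-models, the pairs $(X,Y)$ with $X\subseteq Y$,
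$Y\models P$, and $X\models P^Y$. Theorem~\ref{thm:main} becomes the
characterization of strong equivalence by \citet{Turner03}.

For $\cB=\emptyset$, sets of facts suffice as contexts by
Proposition~\ref{prop:unary}, and $\preceq$ is set inclusion. Of the SE-models
with $X\subset Y$, only those remain in which $X$ is $\subseteq$-maximal in
$S_P(Y)$. Theorem~\ref{thm:main} becomes the characterization of uniform
equivalence by UE-models \citep{EF03}.

\section{Discussion}

Condition~(c) in the proof of Theorem~\ref{thm:main} is convenient in its own
right. For instance, it also shortens the proof that the body alphabet does
not matter for positive programs.

\begin{corollary}[{\citealp[Theorem~2]{W08}}]
Positive programs $P$ and $Q$ over $\cU$ are $\HB$-equivalent iff the same
interpretations are $\cH$-total for them.
\end{corollary}

\begin{proof}
By (c), it suffices to show that the $\cH$-total interpretations of a positive
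program $P$ determine $\dn S_P(Y)$. Given $Z\in S_P(Y)$, choose $Z'$
$\subseteq$-minimal among the models of $P$ with $Z'\subseteq Z$ and
$Z'|_\cH=Z|_\cH$. As every reduct of $P$ equals $P$, such a $Z'$ exists and is
$\cH$-total, and $Z\preceq Z'$. Hence
$\dn S_P(Y)=\dn\{Z'\subset Y\mid Z'\text{ is $\cH$-total for }P\}$.
\end{proof}

We finally indicate where the saving comes from. \citet{W08} prepares the
theorem with four lemmas, on positive contexts, on the preorder, on totality,
and on witnesses. The last of these builds a context from a witness and checks
it against both programs. The proof of the theorem then turns a witness into a
distinguishing $\HB$-model, and conversely produces a witness in each of four
cases, one of which reverses the containment. In our proof, the only fact
checked about a constructed rule is that $V$ violates $r_Z$ iff $V\preceq Z$,
and this involves neither $P$ nor $Q$. Totality needs no lemma, since it is
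the condition for a separator to exist. Maximal elements are handled once, in
Lemma~\ref{lem:max}, which does not mention programs.

The characterization of \citet{Fink11} is related to ours by complementation.
In the case of uniform equivalence, for example, his there-closed
countermodels $(X,Y)$ with $X\subset Y$ are the pairs with $Y\models P$ and
$X\notin\dn S_P(Y)$. He proves the two directions of that characterization
separately, using a context for each such pair. His results apply to a wider
class of theories, but they are stated for other objects, so a passage to
maximal elements is still needed to obtain Theorem~\ref{thm:main} from them.
By Lemma~\ref{lem:contexts}, the whole set $\dn S_P(Y)$ is realized by one
context whenever $Y$ is $\cH$-total. This is why both directions reduce to a
comparison of least elements.

\section{Conclusion}

We have reproved that, over a finite universe, $\HB$-models characterize the
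$\HB$-equivalence of disjunctive programs. The proof also explains their
definition. The pair $(Y,Y)$ records that some context makes $Y$ an answer
set, and the pairs $(X,Y)$ with $X\subset Y$ generate the down-set that the
reduct of every such context must exclude.

Finiteness is used to keep the context in Lemma~\ref{lem:contexts} finite and
to provide maximal elements in Lemma~\ref{lem:max}. Some such assumption is
necessary, since UE-models already fail to characterize uniform equivalence of
infinite programs \citep{EFW07,Fink11}.

\end{document}
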